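\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bfi}[1]{\textbf{\textit{#1}}}

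\title{Causality and intrinsic chaos in typical state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir is drawn at random once and then runs without noise. We prove that such frozen randomness has long-run effects that are usually attributed to noise. We study state-space systems that see a source through an observation function with an arbitrarily small smooth random part. The source may be a single deterministic sequence, provided it has no very close returns. Diophantine rotations qualify, as do typical orbits of diffeomorphisms with positive metric entropy. Under a non-degeneracy condition on the way the input enters, the time-averaged limits of the system are almost surely causal and, for smooth state maps, satisfy Pesin's entropy formula. No contractivity or hyperbolicity is assumed, and the dimension is arbitrary. In particular, typical forced diffeomorphisms have SRB measures, and all their physical measures are SRB. Answering a question of Ortega and Rossmannek, we show that the causal echo state property does not imply causal fading memory, although it does so in probability. The results apply to tanh networks with one scalar input under explicit conditions on the weights.
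\end{abstract}

\section{Introduction}

Many methods for learning from time series feed the data into a state-space system and train a readout on the resulting states. In reservoir computing (RC), the system is chosen at random and never changed, and the readout is fitted to averages along one long run. What can be learned is therefore decided by the long-run statistics of inputs and states. If the system has the echo state property (ESP) \cite{Ja}, the state is a function of past inputs and these statistics are well understood. The usual guarantees for the ESP ask for contractivity, which reservoirs used in practice often lack.

Ortega and Rossmannek \cite{OR} developed a theory that does without the ESP. They proved that fading memory holds for a residual set of inputs, and they singled out the \textit{causal} stochastic solutions, in which the state reveals nothing about future inputs beyond what past inputs reveal. They asked whether uniqueness of causal solutions implies their continuous dependence on the input law. They also asked whether a system that has been running for a long time must be causal, which they proved for periodic input laws. A third theme of their work is \textit{intrinsic chaos}, that is, chaos produced by the reservoir and not inherited from its input.

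For an individual system, little can be said. We will see that both questions have negative answers. Intrinsic chaos need not be related to the instability of the system either. At the figure-eight attractor, an open set of orbits has the statistics of a saddle point, with a positive Lyapunov exponent and no entropy \cite{Yo}. Noise is the classical remedy. For independent random diffeomorphisms with an absolutely continuous stationary measure, the entropy equals the sum of the positive exponents \cite{LY}. This identity is Pesin's formula, and it characterizes the Sinai--Ruelle--Bowen (SRB) measures. But a reservoir driven by a recorded or deterministic signal receives no fresh noise.

In this paper, we show that \textit{randomness drawn once is enough}. We add a small smooth random function to the observation function, or to the state map, and keep it fixed. We prove that \textit{the long-run statistics are then almost surely causal and satisfy Pesin's formula}. The source of the inputs and the initial state can be chosen by an adversary, as long as they are chosen independently of the perturbation and the source does not nearly repeat itself. For echo state networks, we prove in addition that the Lyapunov exponents computed along the run are those of its long-run statistics.

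That typical systems have SRB statistics is an old expectation in smooth dynamics \cite{Pa,Yo}. For autonomous systems, it is known under partial hyperbolicity assumptions \cite{CY,Ts} and for special families. The closest general result is due to Burguet \cite{Bu}. For every $C^\infty$ map, he bounds the entropy of the limit measures of almost every orbit from below by the exponents \textit{of the orbit}. These may be smaller than the exponents of the limit measure, as they are at the figure-eight attractor; see \cite{BLT} for recent work on such discontinuities. We obtain the full formula for typical \textit{forced} systems, in every dimension and with no assumption on the exponents. To our knowledge, this is new even for quasi-periodic forcing.

The difficulty is that the same random coefficients act again and again. The state may have learned them, and it could use this knowledge to cancel their effect. Kawan \cite{Ka} showed, for hyperbolic sets, that a controller needs a steady supply of information to sustain a defect in Pesin's formula. Our key estimate rules out such a supply: at most times, \textit{the state holds only a sublinear amount of information about its next $T$ inputs}. We prove it by descending through the time scales, from the length of the whole run down to $T$.

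We borrow several ideas. Random perturbations are the probes of prevalence theory \cite{HSY}. Chulaevsky \cite{Ch} used random multiscale series to imitate independence along deterministic orbits. Recursions over time scales that exploit the small memory of a machine go back to Nisan \cite{Ni}. The passage from our estimate to the entropy formula adapts Ma\~n\'e's proof of Pesin's theorem \cite{Ma}.

Section \ref{sec_setting} introduces the systems, and Section \ref{sec_results} states our findings. Section \ref{sec_info} proves the information estimate in an abstract setting. The findings are deduced from it in Section \ref{sec_proofs}, and Section \ref{sec_conclusion} discusses what remains open. Appendices \ref{app_orbits} and \ref{app_esn} verify our hypotheses for chaotic sources and for echo state networks.

\subsection*{Conventions}

Intervals of times are intervals in $\Z$. We write $U_S=(U_t)_{t\in S}$ and $Z_{\le t}=(Z_s)_{s\le t}$, and $\sigma$ is the left shift. Probability measures on a compact metric space carry a metric `$\dist$' for the weak topology. The symbols $H$, $I$, and $\KL$ denote Shannon entropy, mutual information, and relative entropy. Their standard properties, including the inequalities of Pinsker and Donsker--Varadhan, can be found in \cite{PW}. The letter $C$ denotes a constant that may change from line to line. We fix numbers $0<\gamma<\beta<1$.

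\section{Typical state-space systems}\label{sec_setting}

Let $\Mc\subseteq\R^p$ be compact, let $\Uc=[-R,R]^q$ carry the normalized Lebesgue measure $m$, and let $\Xc$ be a compact metric space with a Borel probability measure $\nu$. Consider a continuous state map $f\colon\Xc\times\Mc\times\Uc\to\Xc$. A \bfi{source} $(Z_t)$ in $\Mc$ and a continuous \bfi{observation function} $\omega\colon\Mc\to\Uc$ drive the state equation
\begin{equation}\label{eq_state}
X_t=f(X_{t-1},Z_t,U_t),\qquad U_t=\omega(Z_t).
\end{equation}
For fixed $\omega$, this is a state-space system in the sense of \cite{OR} with input space $\Mc$. If $f$ ignores its second argument, we have the usual setting for learning a dynamical system from observations \cite{GHO}. If $f(x,z,u)=F(x,z)+u$, then $\omega$ is a perturbation of the model $F$.

\subsection{Random observations}

Fix a continuous function $\omega_0$ from $\Mc$ to the interior of $\Uc$. Fix a smooth function $\chi\colon\R^p\to[0,1]$ that equals $1$ on $[0,1]^p$ and is supported in $(-1,2)^p$. From now on,
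\begin{equation}\label{eq_omega}
\omega(z)=\omega_0(z)+\eta\sum_{j\ge1}j^{-j}\sum_{i\in\Z^p}\xi_{j,i}\,\chi(2^jz-i),
\end{equation}
where the $\xi_{j,i}$ are independent and uniform on $[-1,1]^q$, and $\eta>0$ is any number so small that $\omega$ takes values in $\Uc$. The perturbation $\omega-\omega_0$ ranges over a compact set of $C^\infty$ functions, which shrinks to zero with $\eta$. We need the inputs to be able to spread the state.

\begin{assumption}\label{ass_exc}
The system is \bfi{excitable}: there are an integer $L\ge1$ and $\kappa,C>0$ such that, for all $x\in\Xc$, all $z\in\Mc^L$, and all Borel sets $E\subseteq\Xc$,
\[
m^{\otimes L}\{u\in\Uc^L\colon f_{z,u}(x)\in E\}\le C\,\nu(E)^\kappa .
\]
Here, $f_{z,u}(x)$ is the state reached from $x$ after the $L$ steps $(z_1,u_1),\dots,(z_L,u_L)$.
\end{assumption}

\begin{example}\label{ex_manifold}
Every forced system $x_t=F(x_{t-1},z_t)$ on a closed manifold is the case $\omega=0$ of an excitable system, with $\nu$ the normalized volume. Take smooth vector fields $V_1,\dots,V_q$ that span every tangent space, and let $f(x,z,u)$ be the image of $F(x,z)$ under the time-one map of $\sum_iu_iV_i$. For small $R$, this is a submersion in $u$. By compactness, Assumption \ref{ass_exc} holds with $L=\kappa=1$.
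\end{example}

One scalar input can also suffice. Suppose $\Xc$ is a cube in $\R^d$ and $D_xf$ is continuous and invertible. Let $\Gr_j$ be the space of $j$-dimensional subspaces of $\R^d$. The \bfi{$j$-th lift} of the system is the state map $(x,E)\mapsto(f(x,z,u),D_xf(x,z,u)E)$ on $\Xc\times\Gr_j$. Its reference measure is the product of the normalized volume and the rotation-invariant probability. The $d$-th lift is the system itself.

\begin{proposition}\label{prop_esn}
Consider the echo state network $f(x,z,u)=\tanh(Ax+uw+b)$ on $\Xc=[-1,1]^d$ with $q=1$. Suppose that $A$ is invertible, that $A$, $w$, and $A^{-1}w$ have no zero entries, and that $|w_1|,\dots,|w_d|$ are distinct. Then the network and all its lifts are excitable, for every $R>0$.
\end{proposition}

These conditions hold almost surely for weights with a joint density. They do not restrict the size of $A$.

\subsection{Non-repetitive sources}

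A \bfi{run} of length $n$ consists of a source $Z_1,\dots,Z_n$ and an initial state $X_0$ that are jointly independent of $\omega$. They may be deterministic, and $X_0$ may depend on the entire source.

\begin{definition}
A time $t$ is \bfi{$c$-isolated} if $|Z_s-Z_t|\ge c\exp(-|s-t|^\gamma)$ for all other times $s$ of the source. Consider a sequence of runs with lengths $n_k\to\infty$, and let $p_k(c)$ be the expected fraction of $c$-isolated times in the $k$-th run. The sequence is \bfi{non-repetitive} if
\[
\lim_{c\to0}\liminf_{k\to\infty}p_k(c)=1 .
\]
An infinite source is non-repetitive if the sequence of its initial segments is. A family of stationary laws on $\Mc^\Z$ is \bfi{uniformly non-repetitive} if the probability that time $0$ is $c$-isolated tends to $1$ as $c\to0$, uniformly over the family.
\end{definition}

\begin{example}\label{ex_sources}
Every orbit of a Diophantine rotation of an embedded torus is non-repetitive. Stationary laws that satisfy $\Pb(|Z_t-Z_0|\le r)\le Cr^a$ for all $t\ne0$ and $r>0$, with common constants $C,a>0$, are uniformly non-repetitive by a union bound.
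\end{example}

Chaotic deterministic sources need no further hypothesis.

\begin{proposition}\label{prop_chaotic}
Let $\phi\colon\Mc\to\Mc$ be a bi-Lipschitz homeomorphism and $\rho$ an ergodic invariant probability measure with positive entropy. Then $(\phi^t(z))_{t\ge1}$ is non-repetitive for $\rho$-almost every $z$.
\end{proposition}

\subsection{Long-run limits}

Let $\Omega=(\Xc\times\Mc)^\Z$, with coordinates $(X_t,Z_t)$. A \bfi{stationary solution} for $\omega$ is a shift-invariant probability measure on $\Omega$ under which \eqref{eq_state} holds almost surely. As in \cite{OR}, it is \bfi{causal} if $X_{\le0}$ and the entire source $Z$ are conditionally independent given $Z_{\le0}$.

Consider a sequence of runs. Let $W^k\in\Omega$ be the trajectory of the $k$-th run, with all undefined coordinates set to fixed values. Its \bfi{empirical measure} is
\[
e_k=\frac1{n_k}\sum_{t=0}^{n_k-1}\delta_{\sigma^tW^k}.
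\]
Let $\mu_k$ denote either $e_k$ or its average $\E[e_k\mid\omega]$ over the source and the initial state. The pairs $(\omega,\mu_k)$ take values in a compact metric space. A \bfi{long-run limit} is a limit in law $(\omega,\mu)$ of these pairs along a subsequence.

Long-run limits exist by compactness. Almost surely, $\mu$ is a stationary solution for $\omega$, since shift-invariance and the state equation are closed conditions. If $\mu_k$ converges almost surely, then its limit is a long-run limit.

\section{Long-run behavior}\label{sec_results}

Assumption \ref{ass_exc} is in force throughout the rest of the paper.

\subsection{Causal solutions}

Our first theorem needs no differentiability.

\begin{theorem}\label{thm_causal}
Let $(\omega,\mu)$ be a long-run limit of a non-repetitive sequence of runs. Then $\mu$ is almost surely causal.
\end{theorem}

Consequently, uniqueness of the causal solution makes the response depend only on the statistics of the source, and continuously so.

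\begin{corollary}\label{cor_fmp}
Let $\Xi$ be a stationary law on $\Mc^\Z$. Suppose that, for almost every $\omega$, there is exactly one causal stationary solution $\mu^\omega$ with source law $\Xi$.
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item Let $(z_t)$ be a deterministic non-repetitive source whose empirical measures converge to $\Xi$. For every initial state, the empirical measures of the run converge to $\mu^\omega$ in probability.
\item Let $\Xi_k\to\Xi$ be uniformly non-repetitive stationary laws, each of which has almost surely a unique causal stationary solution $\mu_k^\omega$. Then $\mu_k^\omega\to\mu^\omega$ in probability.
\end{enumerate}
\end{corollary}

Part (i) is a counterpart of Agafonov's theorem that finite automata cannot predict normal sequences \cite{Ag}. Part (ii) says that the causal ESP implies causal fading memory in probability. Without the perturbation, the implication is false.

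\begin{example}\label{ex_counter}
Let $\Xc=\R/\Z$, $\Mc=[0,1]\times\{0,1\}$, and $\Uc=[-2,2]$. Write $z=(v,r)$, and take $f(x,z,u)=2rx+u$ with the unperturbed observation $\omega_0(v,r)=v$. Under $\Xi$, let $r_t=1$ and let the $v_t$ be independent and uniform. In a causal solution, stationary or not, $X_t$ is uniform given the past. The states are then independent, and they determine $v_t=X_t-2X_{t-1}$. So the causal solution is unique.

For $k\ge3$, obtain $\Xi_k$ from $\Xi$ by changing every $k$-th entry, with a uniform random phase, to
\[
r_t=0,\qquad v_t=-\sum_{j=1}^{k-1}2^{-j}v_{t+j}\bmod1 .
\]
These entries reset the state. Hence, $\Xi_k$ has a unique solution, which is a function of the past and therefore causal. After a reset at time $t$, it satisfies $X_{t+i}=-\sum_{j=1}^{k-1-i}2^{-j}v_{t+i+j}$ for $0\le i<k$. We have $\Xi_k\to\Xi$, but the solutions converge to
\[
X_t=-\sum_{j\ge1}2^{-j}v_{t+j},
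\]
which is not causal.

A causal solution extends uniquely when finitely many inputs are appended. Thus, the causal ESP of \cite{OR} holds on the backwards shift-invariant class generated by $\Xi$ and the $\Xi_k$, while causal fading memory fails for the weak topology. Letting the gaps between resets grow within one source gives, in the same way, a non-causal omega limit of a causal solution. This answers both questions from the introduction.

The system is excitable, and the $\Xi_k$ are uniformly non-repetitive because $\Pb(|v_t-v_0|\le\varepsilon)\le8\varepsilon$ for $t\ne0$. By Theorem \ref{thm_causal}, the loss of causality disappears for every $\eta>0$.
\end{example}

\subsection{Intrinsic chaos}

If the source is generated by a homeomorphism, its past determines its future and causality is automatic. The results of this subsection are of particular interest in that case.

\begin{assumption}\label{ass_smooth}
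The space $\Xc$ is a closed $d$-dimensional manifold or a closed cube in $\R^d$, and $\nu$ is the normalized volume. The map $f$ is twice differentiable in $x$, on a neighborhood in the case of a cube, with derivatives continuous in $(x,z,u)$.
\end{assumption}

Let $J_t=D_xf(X_{t-1},Z_t,U_t)$ and $J_{s,t}=J_t\cdots J_{s+1}$. Under a stationary solution $\mu$, these products have Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d\ge-\infty$, known in RC as conditional exponents. Put $\lambda^+=\sum_i\max(\lambda_i,0)$. We measure intrinsic chaos by the Kolmogorov--Sinai entropy relative to the source,
\[
h(\mu)=\sup_YH_\mu(Y_0\mid Y_{<0},Z).
\]
The supremum runs over all discrete random variables $Y_0$ on $\Omega$ with finite entropy, and $Y_t=Y_0\circ\sigma^t$.

\begin{theorem}\label{thm_pesin}
Suppose Assumption \ref{ass_smooth} holds. Let $(\omega,\mu)$ be a long-run limit of a non-repetitive sequence of runs. Then, almost surely,
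\begin{equation}\label{eq_pesin}
h(\mu)=\int\lambda^+\,d\mu .
\end{equation}
\end{theorem}

For diffeomorphisms of a closed manifold, \eqref{eq_pesin} holds if and only if $\mu$ has absolutely continuous conditional measures on unstable manifolds \cite{BL}. This is what we mean by SRB; it includes measures without positive exponents. If the state is a measurable function of the source, that is, a generalized synchronization, then $h(\mu)=0$. Thus, a typical system never settles on an unstable generalized synchronization.

The theorem has consequences for each individual typical $\omega$. Fix a source, and draw $X_0$ from $\nu$ independently of it. A measure is \bfi{physical} for $\omega$ if the empirical measures converge to it for a set of $(Z,X_0)$ of positive probability.

\begin{corollary}\label{cor_srb}
Suppose Assumption \ref{ass_smooth} holds and the source is non-repetitive. For almost every $\omega$, the empirical measures of almost every $(Z,X_0)$ have an accumulation point that is causal and satisfies \eqref{eq_pesin}. In particular, such a measure exists, and every physical measure is of this kind.
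\end{corollary}

By Example \ref{ex_manifold}, this applies to arbitrarily small smooth perturbations of any smooth skew-product on a closed manifold, forced by a Diophantine rotation or by a source as in Proposition \ref{prop_chaotic}.

In practice, exponents are computed along the run and not from $\mu$. The two agree when the inputs also spread tangent directions.

\begin{theorem}\label{thm_exponents}
Suppose $\Xc$ is a cube, $D_xf$ is continuous and invertible, and the $j$-th lift is excitable. Suppose $(\omega,e_k)\to(\omega,\mu)$ in law for a non-repetitive sequence of runs. Then, jointly with this convergence,
\[
\frac1{n_k}\log\|{\wedge^j}J_{0,n_k}\|\longrightarrow\int(\lambda_1+\dots+\lambda_j)\,d\mu\quad\text{in law}.
\]
\end{theorem}

All three theorems apply to the networks of Proposition \ref{prop_esn}. Whenever the long-run limit of such a network is ergodic, its intrinsic entropy is the sum of the positive exponents measured along the run.

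\section{On the information held by a state}\label{sec_info}

Let $V$ be a random element of a space with a reference probability measure $\rho$. For us, $\rho$ is $\nu$ for a state and a power of $m$ for inputs. Given a sigma-algebra $\Gc$, put
\[
D(V\mid\Gc)=\E\,\KL\big(\mathrm{law}(V\mid\Gc)\,\|\,\rho\big)\in[0,\infty].
\]
It measures how precisely $\Gc$ locates $V$. The chain rule for relative entropy gives
\begin{align}
D(V\mid\Gc\vee\Hc)&=D(V\mid\Gc)+I(V;\Hc\mid\Gc),\label{eq_D1}\\
D(V,V'\mid\Gc)&=D(V\mid\Gc)+D(V'\mid\Gc,V).\label{eq_D2}
\end{align}
In particular, $D(V\mid\Gc)$ increases with $\Gc$ and dominates $I(V;\Gc)$. Moreover,
$D(V\mid Y)=\KL(\mathrm{law}(V,Y)\,\|\,\rho\otimes\mathrm{law}(Y))$
is convex and weakly lower semicontinuous in the law of $(V,Y)$.

In the next two subsections, the run is deterministic and has length $n$. Only $\omega$ is random. Constants may depend on $c$ but not on $n$ or on the run. In $U_S$, we ignore the times outside $[1,n]$.

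\subsection{One time scale}

The input at an isolated time cannot be interpolated well from its neighbors.

\begin{lemma}\label{lem_interp}
Let $t$ be $c$-isolated, $T\ge1$, and $S\subseteq\{s\colon0<|s-t|\le T\}$. Then $D(U_t\mid U_S)\le CT^\beta$.
\end{lemma}

\begin{proof}
Take the least $j\ge1$ with $3\sqrt p\,2^{-j}<c\exp(-T^\gamma)$, so that $j\le CT^\gamma$. Take $i$ with $\chi(2^jZ_t-i)=1$. This bump vanishes at $Z_s$ for all $s\in S$. Thus, $U_S$ is a function of the coefficients other than $\xi_{j,i}$. Given those, $U_t$ is uniform on a cube of side $2\eta j^{-j}$. Hence, $D(U_t\mid U_S)\le q\log(Rj^j/\eta)\le CT^\beta$.
\end{proof}

Uncertainty about $L$ consecutive inputs is passed on to the state.

\begin{lemma}\label{lem_transfer}
There is $K\ge1$ such that, whenever $X_t$ is $\Gc$-measurable and $t+L\le n$,
\[
D(X_{t+L}\mid\Gc)\le K\,D(U_{(t,t+L]}\mid\Gc)+K .
\]
\end{lemma}

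\begin{proof}
Fix $x$ and $z$. Let $G(u)=f_{z,u}(x)$ and $\pi=G_*m^{\otimes L}$. By Assumption \ref{ass_exc}, $\pi$ has a density $g$ with respect to $\nu$, and $\pi(g>s)\le C\nu(g>s)^\kappa\le Cs^{-\kappa}$. Therefore, $\int\max(g,1)^{\kappa/2}d\pi\le C$, uniformly in $x$ and $z$. For every law $P$ on $\Uc^L$, data processing and the Donsker--Varadhan inequality give
\[
\KL(G_*P\,\|\,\nu)\le\KL(G_*P\,\|\,\pi)+\int\log^+g\,dG_*P\le(1+2/\kappa)\,\KL(P\,\|\,m^{\otimes L})+C .
\]
Apply this to the conditional law of $U_{(t,t+L]}$ given $\Gc$, and take expectations.
\end{proof}

\subsection{Descending through the time scales}

The two lemmas cannot be combined directly. Lemma \ref{lem_transfer} conditions on the state, which may know far more about an input than its neighbors do. The way out is that such knowledge cannot be used twice. What a state knows about a long window bounds the \textit{sum} of its contributions to many shorter windows. At the start of the run, it knows nothing.

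Call $t\in[L,n]$ \bfi{good} if all times in $(t-L,t]$ are $c$-isolated.

\begin{proposition}\label{prop_descent}
For all $1\le T\le n$,
\[
\sum_{t\text{ good}}D(X_t\mid U_{(t,t+T]})\le C\,n\,T^\beta .
\]
\end{proposition}

\begin{proof}
By monotonicity, we may round $T$ up to a multiple of $L$. Fix an integer $M\ge2$ with $(K+1)M^{\beta-1}\le1/2$. Put $N=T+L$ and $N_j=M^jN$, and fix an offset $a\in\{0,\dots,N-1\}$.

A \textit{block} of level $j$ is an interval $(iN_j-a,(i+1)N_j-a]$ with $i\ge0$. For $j\ge1$, it is the union of $M$ blocks of level $j-1$, its children. A \textit{pivot} is an interval $(iL-a,(i+1)L-a]$ whose right endpoint is good. Each pivot lies in one block of each level. If a block $B$ contains a pivot, let $t(B)$ be the right endpoint of its first pivot, and put
\[
\delta(B)=D\big(X_{t(B)}\mid U_{(t(B),\max B]}\big).
\]
Otherwise, put $\delta(B)=0$. We claim that every block $B$ of level $j\ge1$ satisfies
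\begin{equation}\label{eq_split}
\sum_{B'\text{ child of }B}\delta(B')\le(K+1)\,\delta(B)+CMN_j^\beta .
\end{equation}

We may assume that $B$ contains a pivot. Let $B_0,\dots,B_r$ be the children that contain one, in temporal order. Since $t(B_0)=t(B)$, we have $\delta(B_0)\le\delta(B)$. For $1\le i\le r$, let $P_i$ be the first pivot of $B_i$. Put
\[
P=P_1\cup\dots\cup P_r,\qquad S=(t(B),\max B]\setminus P,
\]
and let $\Gc_i$ be generated by $X_{t(B)},U_S,U_{P_1},\dots,U_{P_{i-1}}$. The state just before $P_i$ is $\Gc_i$-measurable. So are the inputs in $B_i$ after $P_i$. By Lemma \ref{lem_transfer},
\[
\delta(B_i)\le D(X_{t(B_i)}\mid\Gc_i)\le K\,D(U_{P_i}\mid\Gc_i)+K .
\]
By \eqref{eq_D2} and \eqref{eq_D1},
\[
\sum_{i=1}^rD(U_{P_i}\mid\Gc_i)=D(U_P\mid X_{t(B)},U_S)=D(U_P\mid U_S)+I(U_P;X_{t(B)}\mid U_S).
\]
The first term on the right is at most $CMLN_j^\beta$, by \eqref{eq_D2} and Lemma \ref{lem_interp}. The second is at most $I(X_{t(B)};U_{P\cup S})\le\delta(B)$. This proves \eqref{eq_split}.

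Let $l$ be the least level with $N_l\ge n+N$. The block $B^*=(-a,N_l-a]$ contains $[1,n]$. Suppose it has a first pivot $P$. Since $X_0$ is deterministic, the state just before $P$ is a function of $U_{[1,n]\setminus P}$. Lemmas \ref{lem_transfer} and \ref{lem_interp} then give $\delta(B^*)\le CN_l^\beta$.

Let $s_j$ be the average of $\delta(B)/N_j^\beta$ over the blocks of level $j$ in $B^*$. We have shown that $s_l\le C$, and \eqref{eq_split} yields
\[
s_{j-1}\le(K+1)M^{\beta-1}s_j+CM^\beta\le\tfrac12s_j+C .
\]
Hence, $s_0\le C$, independently of $l$. There are $M^l\le M(n+N)/N$ blocks of level $0$ in $B^*$. So the sum of $\delta$ over them is at most $C(n+N)N^{\beta-1}$.

Finally, let $t$ be good. For exactly one offset, $B=(t-L,t+T]$ is a block of level $0$, and then $\delta(B)=D(X_t\mid U_{(t,t+T]})$. Summing over the $N$ offsets completes the proof.
\end{proof}

\subsection{Passing to the limit}

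Let $(\omega,\mu)$ be a long-run limit of a non-repetitive sequence of runs. Draw a trajectory from $\mu$, and let $\Pb$ be the joint law of $\omega$, $\mu$, and that trajectory. Then $\Pb$ is invariant under $\sigma$, which leaves $\omega$ and $\mu$ fixed. We continue to write $U_t=\omega(Z_t)$.

\begin{proposition}\label{prop_limit}
For every $\varepsilon\in(0,1/2)$, there are a probability measure $\Pb'\le\Pb/(1-\varepsilon)$ and a constant $C$ such that
\begin{equation}\label{eq_key}
D_{\Pb'}(X_0\mid Z,U_{[1,T]})\le CT^\beta\qquad\text{for all }T\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $t$ be an independent uniform time in $[0,n_k-1]$, and let $\Pb_k$ be the law of $(\omega,\mu_k,\sigma^tW^k)$. Given $(\omega,\mu_k)$, the last entry has law $\mu_k$. Hence, $\Pb_k\to\Pb$ along the subsequence defining the limit.

Choose $c$ so that $t$ is good with probability at least $1-\varepsilon$ for all large $k$. Let $\Pb_k'$ be the law of the same triple conditioned on that event, and let $\Pb'$ be a limit point of these laws. Then $\Pb'\le\Pb/(1-\varepsilon)$.

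Fix $T$. Conditioning in addition on $t\le n_k-T$ does not change the limit. Both conditions involve only $t$ and the source, which are independent of $\omega$. Thus, the conditioned law is a mixture over deterministic runs and good times, in each of which $\omega$ has its original distribution. By convexity and Proposition \ref{prop_descent}, it satisfies \eqref{eq_key} for large $k$, with $C$ independent of $T$. Lower semicontinuity passes the bound to $\Pb'$.
\end{proof}

After adjoining an independent uniform random variable, we can write $\Pb'=\Pb(\,\cdot\mid G)$ for an event $G$ of probability $1-\varepsilon$. We do so below and denote the expectation under $\Pb'$ by $\E'$.

\begin{remark}
If $\omega$ only needs to be continuous, then all three theorems hold for \textit{every} stationary source with $Z_t\ne Z_0$ almost surely for $t\ne0$. Choose integers $k_j$ such that the event $\min_{0<|t|\le2^j}|Z_t-Z_0|\le3\sqrt p\,2^{-k_j}$ has probability at most $2^{-j}$. Replace $2^j$ by $2^{k_j}$ in \eqref{eq_omega}. Call a time isolated if none of the correspondingly shifted events with $j\ge j_0$ occurs. This has probability at least $1-2^{1-j_0}$. The proof of Lemma \ref{lem_interp} applies with $j=\max(j_0,\lceil\log_2T\rceil)$, and nothing else changes.
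\end{remark}

\section{Proofs of results on long-run behavior}\label{sec_proofs}

\subsection{Proofs for causal solutions}

\begin{proof}[Proof of Theorem \ref{thm_causal}]
Let $Q$ be a measurable function of $(\omega,\mu)$ with finitely many values. By stationarity,
\[
T\,I(Q;Z_1\mid Z_{\le0})=I(Q;Z_{[1,T]}\mid Z_{\le0})\le H(Q)
\]
for all $T$. As $Q$ is arbitrary, $Z_{t+1}$ is conditionally independent of $(\omega,\mu)$ given $Z_{\le t}$.

Fix $\varepsilon$, and take $G$ from Proposition \ref{prop_limit}. Let $\tilde X$ equal $X_0$ on $G$ and an extra symbol off $G$. Let $\Hc_t$ be generated by $Z_{\le t}$, $U_{[1,t]}$, and $Q$, and put $I_t=I(\tilde X;Z_{t+1}\mid\Hc_t)$. The chain rule and \eqref{eq_key} give
\[
\sum_{t=0}^{T-1}I_t\le I(\tilde X;\Hc_T)\le\log2+I_{\Pb'}(X_0;\Hc_T)\le\log2+H_{\Pb'}(Q)+CT^\beta=o(T).
\]

Let $a$ be a measurable function of $(X_{[-l,0]},Z_{\le0},Q)$ for some $l\ge0$, and let $b$ be a measurable function on $\Mc$, both bounded by $1$. Put $\Delta=b(Z_1)-\E[b(Z_1)\mid Z_{\le0}]$. For $t\ge l$, the state equation shows that $1_G\cdot(a\circ\sigma^t)$ is determined by $\tilde X$ and $\Hc_t$. By the first paragraph, $\E[b(Z_{t+1})\mid\Hc_t]=\E[b(Z_{t+1})\mid Z_{\le t}]$. Stationarity and Pinsker's inequality yield
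\[
|\E[a\Delta]|\le2\varepsilon+\E\big|\E[b(Z_{t+1})\mid\tilde X,\Hc_t]-\E[b(Z_{t+1})\mid\Hc_t]\big|\le2\varepsilon+\sqrt{2I_t}.
\]
Since $\liminf_tI_t=0$ and $\varepsilon$ is arbitrary, $\E[a\Delta]=0$.

Thus, the law of $Z_1$ given $(\omega,\mu,X_{\le0},Z_{\le0})$ depends only on $Z_{\le0}$. By stationarity, the law of $Z_{t+1}$ given $(\omega,\mu,X_{\le0},Z_{\le t})$ depends only on $Z_{\le t}$, for all $t\ge0$. So $X_{\le0}$ and $Z$ are conditionally independent given $(\omega,\mu,Z_{\le0})$. Disintegrating over $(\omega,\mu)$ proves the theorem.
\end{proof}

For the corollaries, we use a standard fact. Suppose $(\zeta,\mu_k)\to(\zeta,\mu)$ in law, where $\zeta$ has a fixed law on a Polish space. Then
\begin{equation}\label{eq_stable}
\E F(\zeta,\mu_k)\to\E F(\zeta,\mu)
\end{equation}
for every bounded $F$ that is measurable in the first argument and continuous in the second. Indeed, $\zeta\mapsto F(\zeta,\cdot)$ is a bounded measurable map into a separable Banach space, so it is an $L^1$-limit of bounded continuous maps.

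\begin{proof}[Proof of Corollary \ref{cor_fmp}]
(i) Every long-run limit has source law $\Xi$ and is causal. Hence, $\mu=\mu^\omega$ almost surely. Apply \eqref{eq_stable} to $F(\omega,\mu)=\dist(\mu,\mu^\omega)$.

(ii) Fix an initial state and use the averaged empirical measures. For each $k$, the argument of (i) shows that those with source law $\Xi_k$ converge to $\mu_k^\omega$ in probability. Choose $n_k\to\infty$ so that the one of length $n_k$, denoted $\mu_k$, satisfies $\E\,\dist(\mu_k,\mu_k^\omega)\le1/k$. These runs form a non-repetitive sequence whose long-run limits have source law $\Xi$. The same argument gives $\mu_k\to\mu^\omega$ in probability.
\end{proof}

\subsection{Proofs for the entropy formula}

We use two known results. The first is the Margulis--Ruelle inequality for random maps \cite{BB}. For a stationary sequence of $C^1$ maps of a compact manifold with bounded derivatives, every invariant measure satisfies $h(\mu)\le\int\lambda^+d\mu$. A cube is covered by extending the maps to a torus.

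The second is the Oseledets theorem for bounded, possibly singular matrices over an invertible base \cite{FLQ}, applied on ergodic components. It gives a measurable splitting $E^u\oplus E^{cs}$ of the tangent space at $X_0$ with $J_1E^u=E^u\circ\sigma$ and $J_1E^{cs}\subseteq E^{cs}\circ\sigma$. Almost surely, the least singular value of $J_{0,n}|_{E^u}$ grows exponentially, $\|J_{0,n}|_{E^{cs}}\|$ grows at most subexponentially, and $\frac1n\log|\det J_{0,n}|_{E^u}|\to\lambda^+$.

\begin{proof}[Proof of Theorem \ref{thm_pesin}]
By the Margulis--Ruelle inequality, it suffices to prove that $\E h(\mu)\ge\E\lambda^+$. The first two steps follow \cite{Ma}. In the third, \eqref{eq_key} takes the place of absolute continuity.

Partition $\Xc$ into finitely many Borel pieces, each relatively compact in a chart. At time $t$, we use the chart of the piece containing $X_t$. There are $r_0>0$ and $\Lambda\ge2$ such that each step of the system, read in these charts, is defined on the $r_0$-ball around the current state and has first and second derivatives bounded by $\Lambda$. A composition of $\tau$ steps is then defined on the ball of radius $r_0\Lambda^{-\tau}$, where its second derivative is bounded by $\Lambda^{2\tau}$.

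\textit{Step 1: a partition.} Fix $\varepsilon\in(0,1/2)$. Let $\Pi^u$ and $\Pi^{cs}$ be the projections of the splitting. There are $\alpha>0$, $C_0\ge1$, an integer $N\ge1/\varepsilon$, and an event $\Gamma$ with $\Pb(\Gamma)\ge1-\varepsilon$ on which both projections have norm at most $C_0$ and, for all $n\ge N$,
\[
|J_{0,n}v|\ge3e^{\alpha n}|v|\quad(v\in E^u),\qquad|J_{0,n}v|\le e^{\alpha n}|v|\quad(v\in E^{cs}).
\]
On $\Gamma$, let $\tau$ be the least positive multiple of $N$ at which the shifted point is again in $\Gamma$. Kac's lemma for $\sigma^N$ gives $\E[\tau1_\Gamma]\le N$. Put $r=\min(r_0,1/(2C_0))$.

On $\Gamma$, let $Y_0$ record $\tau$, the chart of $X_0$, and the cube containing $X_0$ in a grid of cubes of diameter $r\Lambda^{-2\tau}$. Off $\Gamma$, let $Y_0$ be an extra symbol. Given $\tau$, there are at most $C\Lambda^{2d\tau}$ possible values. Since $\tau$ is integrable, $H(Y_0)<\infty$.

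Let $S_T\subseteq\Xc$ be the set of initial states whose trajectory, driven by $Z$ and $U_{[1,T]}$, lies in the cube recorded by $Y_t$ at every time $t\in[0,T]$ that records one. This set contains $X_0$ and is determined by $(Z,U_{[1,T]},Y_{[0,T]})$.

\textit{Step 2: a volume bound.} We claim that, almost surely on $\Gamma$,
\begin{equation}\label{eq_volume}
\liminf_{T\to\infty}-\tfrac1T\log\nu(S_T)\ge\lambda^+-d\varepsilon .
\end{equation}
We may assume that $E^u\ne0$. Put $t_0=0$ and $t_{i+1}=t_i+\tau\circ\sigma^{t_i}$. The ergodic theorem for the induced map gives $t_{i+1}/t_i\to1$. Let $g_i$ be the composition of the steps from time $t_i$ to time $t_{i+1}$, and let $J=J_{t_i,t_{i+1}}$. On the cube recorded at time $t_i$, we have $\|Dg_i-J\|\le1/(2C_0)$.

Let $J'$ be any matrix with $\|J'-J\|\le1/(2C_0)$, and let $v$ lie in the cone $|\Pi^{cs}v|\le|\Pi^uv|$ at time $t_i$. Both components of $(J'-J)v$ have norm at most $|\Pi^uv|$. With $s=e^{\alpha(t_{i+1}-t_i)}\ge1$, we obtain
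\[
|\Pi^uJ'v|\ge(3s-1)|\Pi^uv|\ge(s+1)|\Pi^uv|\ge|\Pi^{cs}J'v| .
\]
So $J'$ maps non-zero vectors of the cone to non-zero vectors of the next cone. This applies to $Dg_i$ and to its averages along segments in the cube. Hence, it applies to tangent vectors and to differences of points.

Consider a subspace in the cone that is a graph over $E^u$. On it, the map $\Pi^uv\mapsto\Pi^uJ'v$ differs from $J|_{E^u}$ by an operator of norm at most $1$. Since $\|(J|_{E^u})^{-1}\|\le1/3$, its determinant is at least $(2/3)^d|\det J|_{E^u}|$ in absolute value.

Now let $t_l\le T<t_{l+1}$, and slice $S_T$ by an affine plane parallel to $E^u$. By the above, $\Pi^u\circ g_{l-1}\circ\dots\circ g_0$ is injective on the slice and has Jacobian at least $(2/3)^{dl}|\det J_{0,t_l}|_{E^u}|$. Its image has diameter at most $1$. The area formula and Fubini's theorem give
\[
\nu(S_T)\le C\,(3/2)^{dl}\,|\det J_{0,t_l}|_{E^u}|^{-1}.
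\]
Since $l\le T/N\le\varepsilon T$ and $t_l/T\to1$, this proves \eqref{eq_volume}.

\textit{Step 3: the entropy bound.} Take $\Pb'$ from Proposition \ref{prop_limit}. A law supported on a set $S$ has relative entropy at least $-\log\nu(S)$. By \eqref{eq_D1}, \eqref{eq_key}, and concavity of conditional entropy,
\[
\E'[-\log\nu(S_T)]\le D_{\Pb'}(X_0\mid Z,U_{[1,T]},Y_{[0,T]})\le CT^\beta+\frac{H_\Pb(Y_{[0,T]}\mid Z)}{1-\varepsilon}.
\]
Divide by $T$ and apply Fatou's lemma with \eqref{eq_volume}. Since $0\le\lambda^+\le d\log\Lambda$ and $\Pb(\Gamma\cap G)\ge1-2\varepsilon$,
\[
\E\lambda^+-2\varepsilon d\log\Lambda-d\varepsilon\le\frac{H_\Pb(Y_0\mid Y_{<0},Z)}{1-\varepsilon}.
\]
Conditioning on a finite-valued function $Q$ of $(\omega,\mu)$ changes $H(Y_{[0,T]}\mid Z)$ by at most $H(Q)$, so it does not change the entropy rate. By martingale convergence,
\[
H_\Pb(Y_0\mid Y_{<0},Z)=H_\Pb(Y_0\mid Y_{<0},Z,\omega,\mu)\le\E h(\mu).
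\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_srb}]
Let $\zeta=(\omega,Z,X_0)$, and let $e_n$ be the empirical measure of the first $n$ steps. Along a subsequence, $(\zeta,e_n)$ converges in law to some $(\zeta,\mu)$. Apply \eqref{eq_stable} to $F(\zeta,\mu)=\inf_{n\ge N}\dist(\mu,e_n(\zeta))$ for each $N$. It shows that $\mu$ is almost surely an accumulation point of $(e_n(\zeta))_n$. By Theorems \ref{thm_causal} and \ref{thm_pesin}, it is almost surely causal and satisfies \eqref{eq_pesin}. Disintegration over $\zeta$ and Fubini's theorem give the first statement. The basin of a physical measure has positive probability, so it contains a point to which the first statement applies.
\end{proof}

\subsection{Proof for the Lyapunov exponents}

\begin{proof}[Proof of Theorem \ref{thm_exponents}]
Start the lifted runs from a fixed subspace, and write their states as $(X_t,E_t)$. Let $\hat e_k$ be their empirical measures, and put $\ell_k=n_k^{-1}\log\|{\wedge^j}J_{0,n_k}\|$. The $\ell_k$ are uniformly bounded. It suffices to identify $\ell$ in any limit in law $(\omega,\hat\mu,\ell)$ of $(\omega,\hat e_k,\ell_k)$.

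The function $\psi=\log|\det J_1|_{E_0}|$ is continuous, and $\int\psi\,d\hat e_k\le\ell_k$ by telescoping. Subadditivity gives $\ell_k\le T^{-1}\int\log\|{\wedge^j}J_{0,T}\|\,de_k+CT/n_k$. Letting first $k$ and then $T$ tend to infinity, we find that, almost surely,
\begin{equation}\label{eq_sandwich}
\int\psi\,d\hat\mu\le\ell\le\int(\lambda_1+\dots+\lambda_j)\,d\mu .
\end{equation}
Let $\Delta_T=\log\|{\wedge^j}J_{0,T}\|-\log|\det J_{0,T}|_{E_0}|$, which lies in $[0,C_1T]$ for a constant $C_1$. The expected difference between the two ends of \eqref{eq_sandwich} is $\lim_T\E\Delta_T/T$. We show that it vanishes.

Represent a subspace $E$ by a unit $j$-vector $v_E$. For every matrix $J$, the singular value decomposition gives a subspace $E^*$ with $|\det J|_E|\ge\|{\wedge^j}J\|\,|\langle v_E,v_{E^*}\rangle|$ for all $E$. The function $\langle v_E,v_{E^*}\rangle^2$ is analytic and not identically zero on the compact connected manifold $\Gr_j$. So $\int|\langle v_E,v_{E^*}\rangle|^{-a}dE$ is finite for some $a>0$, and it does not depend on $E^*$.

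Apply Proposition \ref{prop_limit} to the lift. The matrix $J_{0,T}$ is determined by $(X_0,Z,U_{[1,T]})$. The Donsker--Varadhan inequality, \eqref{eq_D2}, and \eqref{eq_key} give
\[
a\,\E'\Delta_T\le D_{\Pb'}(E_0\mid X_0,Z,U_{[1,T]})+C\le CT^\beta .
\]
Thus, $\lim_T\E\Delta_T/T\le C_1\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

An individual state-space system can learn to anticipate its source, and it can spend its time on unstable solutions without producing entropy. We have shown that an arbitrarily small frozen perturbation removes both phenomena from the long-run statistics of an excitable system with a non-repetitive source. Both conclusions come from one bound on what the state knows about its upcoming inputs.

Our results concern time averages and their limits in law. We do not prove that the empirical measures converge in general, or that there are only finitely many physical measures. Periodic sources are outside the reach of the method, since each of their inputs can be interpolated exactly. They include the autonomous case, where the corresponding statement remains open. It would also be valuable to replace the series \eqref{eq_omega} by finitely many random weights.

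\appendix

\section{Orbits of chaotic sources}\label{app_orbits}

We use the theorem of Ornstein and Weiss \cite{OW}, \cite[Section II.5]{Sh}. For an ergodic process with finite alphabet and entropy $h$, the first time $R_n\ge1$ at which the initial word of length $n$ recurs satisfies $\frac1n\log R_n\to h$ almost surely. The passage from words to distances is standard.

\begin{proof}[Proof of Proposition \ref{prop_chaotic}]
Translate the dyadic grids of $\R^p$ by a common random vector. By Fubini's theorem and the Borel--Cantelli lemma, we can fix the translation so that, for each grid, the $r$-neighborhood of its hyperplanes has $\rho$-measure $O(\sqrt r)$. A fine enough grid defines a finite partition $\mathcal P$ of $\Mc$ with entropy $h>0$ under $\phi$.

For almost every $z$, the Borel--Cantelli lemma shows that $\phi^i(z)$ has distance at least $c(z)e^{-i}$ from the hyperplanes for all $i\ge0$. Since $\phi$ is Lipschitz, there is $b>0$ such that, for large $n$, all points within $e^{-bn}$ of $z$ share their first $n$ symbols in $\mathcal P$. Hence, for large $n$,
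\[
|\phi^t(z)-z|>e^{-bn}\qquad\text{whenever }1\le t\le e^{hn/2}.
\]
It follows that $|\phi^t(z)-z|\ge c'(z)\,t^{-2b/h}$ for all $t\ge1$, with $c'(z)>0$. The same argument applies to $\phi^{-1}$. So, for almost every $z$, time $0$ is $c$-isolated in the full orbit for some $c>0$. By the ergodic theorem, the density of $c$-isolated times tends to $1$ as $c\to0$.
\end{proof}

\section{Excitability of echo state networks}\label{app_esn}

\begin{lemma}\label{lem_analytic}
Let $\Xc\subseteq\R^d$ and $Q\subseteq\R^l$ be closed cubes, and let $G$ be an analytic map from a neighborhood of $\Xc\times Q$ to $\R^s$. Suppose that, for every $x\in\Xc$, the map $G(x,\cdot)$ has rank $s$ somewhere in $Q$. Then there are $\kappa,C>0$ such that $\Leb\{u\in Q\colon G(x,u)\in E\}\le C\,\Leb(E)^\kappa$ for all $x\in\Xc$ and all Borel sets $E$.
\end{lemma}

\begin{proof}
Let $\Delta(x,u)$ be the sum of the squared $s\times s$ minors of $D_uG$. By analyticity, at every point of $\Xc\times Q$ some directional derivative of $\Delta$ in $u$, of some order $k\ge0$, is non-zero. It stays bounded away from zero nearby. If $|\varphi^{(k)}|\ge c$ on an interval and $k\ge1$, then $\Leb\{|\varphi|\le\varepsilon\}\le C_k(\varepsilon/c)^{1/k}$ \cite{CCW}. Fubini's theorem and compactness give $a>0$ such that $\Leb\{u\colon\Delta(x,u)\le\varepsilon\}\le C\varepsilon^a$ for all $x$ and all $\varepsilon\in(0,1)$.

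Cut $Q$ into $O(\varepsilon^{-l})$ cubes of side at most $c_0\varepsilon$. Suppose that $\Delta(x,\cdot)>\varepsilon$ at a point of one of them. At that point, some $s\times s$ submatrix of $D_uG$ has least singular value at least $c_1\sqrt\varepsilon$. For small $c_0$, the submatrix varies by less than half of this over the cube. With the other variables frozen, $G(x,\cdot)$ therefore multiplies distances by at least $c_1\sqrt\varepsilon/2$. So the preimage of $E$ in that cube has measure at most $C\varepsilon^{-s}\Leb(E)$.

In total, the preimage has measure at most $C\varepsilon^a+C\varepsilon^{-l-s}\Leb(E)$. Optimizing over $\varepsilon$ gives the claim with $\kappa=a/(a+l+s)$.
\end{proof}

We verify the rank condition with the Lie-algebraic method of \cite{JS}. Accessibility of the states of recurrent networks was studied in \cite{AD}. We need it for states and Jacobians together.

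\begin{proof}[Proof of Proposition \ref{prop_esn}]
A local diffeomorphism $g$ of $\R^d$ acts on $\R^d\times\mathrm{GL}_d$ by $(y,M)\mapsto(g(y),Dg(y)M)$. A vector field $V$ acts by $\hat V(y,M)=(V(y),DV(y)M)$. These actions respect Lie brackets and pull-backs.

Fix $x\in\Xc$. Let $\Psi_n(u_1,\dots,u_n)$ be the pair consisting of the $n$-th pre-activation and its derivative in $x$. Thus, $\Psi_1(u)=(Ax+uw+b,A)$, and $\Psi_{n+1}(u,v)$ is the image of $\Psi_n(u)$ under
\[
g_v(y)=A\tanh(y)+vw+b .
\]
The maximal rank of the analytic map $\Psi_n$ on $\R^n$ is attained on an open dense set of points, which we call regular. It is non-decreasing in $n$, so it equals a constant $r$ for $n\ge n_0$. We show that $r=d+d^2$.

For $n\ge n_0$, let $\mathfrak h_n$ consist of the analytic vector fields $V$ on $\R^d$ such that $\hat V(\Psi_n(u))$ lies in the image of $D\Psi_n(u)$ for all regular $u$. By continuity, it suffices to check a dense set of such $u$. By the constant rank theorem, $\mathfrak h_n$ is a Lie algebra. Differentiating in $u_n$ shows that it contains the constant field $w$. If $u$ is regular, then so is $(u,v)$, and $g_v$ carries the image of $D\Psi_n(u)$ onto that of $D\Psi_{n+1}(u,v)$. Hence,
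\begin{equation}\label{eq_pullback}
V\in\mathfrak h_{n+1}\quad\Longleftrightarrow\quad g_v^*V\in\mathfrak h_n\text{ for all }v\in\R .
\end{equation}

In particular, $\mathfrak h_n$ contains
\[
g_v^*w=\tfrac14\sum_i(A^{-1}w)_i\,(e^{2y_i}+2+e^{-2y_i})\,\partial_i .
\]
Bracketing with $w$ annihilates the constant fields and multiplies $e^{\pm2y_i}\partial_i$ by $\pm2w_i$. These $2d$ numbers are distinct and non-zero. Therefore, every $e^{\pm2y_i}\partial_i$ belongs to $\mathfrak h_n$. So does $\partial_i=\frac14[e^{-2y_i}\partial_i,e^{2y_i}\partial_i]$.

Let $E_{ab}$ denote the matrix units, and put $P_i=AE_{ii}A^{-1}$. The pull-back of the linear field $y\mapsto P_iy$ under $g_v$ has the form $(\tanh y_i+\mathrm{const})\cosh^2(y_i)\,\partial_i$. This is a linear combination of the fields just found. By \eqref{eq_pullback}, the linear field belongs to $\mathfrak h_{n+1}$.

Fix $y\in\R^d$. The derivatives at $y$ of the fields in $\mathfrak h_{n+1}$ that vanish at $y$ form a Lie algebra of matrices. Subtracting constant fields, we see that it contains all diagonal matrices and all $P_i$. Brackets with diagonal matrices isolate off-diagonal entries. So it contains $E_{ab}$ whenever $(P_i)_{ab}=A_{ai}(A^{-1})_{ib}\ne0$ for some $i$. This holds for all $a$ and $b$, since $A$ has no zero entries. Thus, the fields $\hat V$ with $V\in\mathfrak h_{n+1}$ span every tangent space, and $r=d+d^2$.

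Let $f_u$ be the composition of $L$ steps with inputs $u\in\Uc^L$, and put $G(x,u)=(f_u(x),Df_u(x))$. Applying $\tanh$ preserves the rank. So, for every $x$ and all large $L$, the map $G(x,\cdot)$ has full rank somewhere in $\Uc^L$. This condition is open in $x$ and persists as $L$ grows. By compactness, one $L$ serves all $x\in\Xc$, and Lemma \ref{lem_analytic} applies to $G$.

Finally, let $S\subseteq\Xc\times\Gr_j$ be a Borel set and $E\in\Gr_j$. Choose $R'$ with $\|Df_u(x)\|\le R'$ for all $x$ and $u$. By rotation invariance, the Lebesgue measure of $\{(y,M)\colon\|M\|\le R',\ (y,ME)\in S\}$ is a fixed multiple of the reference measure of $S$. Hence, the $j$-th lift is excitable.
\end{proof}

\end{document}
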